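# Fast-forwarding coupled Wright–Fisher diffusions with symmetric two-allele mutation: a sharp threshold under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coupled Wright–Fisher diffusion can be simulated up to time $T$ at a cost linear in $T$. We determine when an algorithm that is polynomial in the size of the model can do better. We assume two alleles per locus, a common symmetric mutation parameter $\theta$, and bounded total selection on each locus. Let $\gamma$ bound the difference between the extreme eigenvalues of the interaction matrix. If $\gamma>4\theta+2$, the randomized strong exponential time hypothesis (SETH) excludes a worst-case cost growing like $T^{1-\delta}$, for every $\delta>0$. This holds even for drawing one allele at one locus with a small constant bias. If $\gamma\le4\theta+2$, that task takes polynomial time, and the whole state at time $T$ can be sampled exactly with a polynomial expected number of arithmetic operations and neutral one-locus draws, uniformly in $T$. The lower bound rests on a chain of weakly interacting loci that stores a bit with high precision and yet relaxes in polynomial time.

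## 1. Introduction

Simulating a diffusion over a long time interval usually means passing through many intermediate states, even when only the last one is wanted. Exact rejection algorithms, introduced by Beskos and Roberts [7], are no exception. Their acceptance probability decays exponentially with the length $T$ of the interval, so the interval is cut into short pieces and the cost becomes linear in $T$.

For Wright–Fisher diffusions this approach was developed by Jenkins and Spanò [20]. García-Pareja, Hult and Koski [14] extended it to the coupled model of [2], in which $L$ loci interact through pairwise selection, and obtained linear growth in $T$ by concatenating skeletons. Recent work includes a tractable transition function for one locus under selection [28], and an exact algorithm for multivariate diffusions that also subdivides long intervals [9]. For neutral loci no subdivision is needed: one draw from a mixture of Dirichlet laws reaches any time $T$. It is natural to ask how much interaction between loci is compatible with such a shortcut.

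The closest results concern stationary laws of Ising models. These can be sampled efficiently when the spectrum of the interaction matrix has width less than one [3, 11]. Galanis, Kalavasis and Kandiros [13], building on the method of Sly [29], proved that sampling is NP-hard for every larger width, and Risteski and Vuong [27] found the same threshold for a learning problem. Hardness of the stationary law does not, however, identify the exponent of $T$ in the cost of simulating the dynamics. Dynamical hardness results are known for zero-temperature Ising dynamics [26], for the convergence time of chains described by circuits [8], and for quantum Hamiltonians [1]. We are not aware of one that gives the exact exponent of $T$ down to the threshold of rapid mixing.

The main contribution of this paper is such a result for the coupled Wright–Fisher diffusion with two alleles per locus, symmetric mutation and bounded selection. As soon as the spectral width may exceed $4\theta+2$, any power saving in $T$, at polynomial cost in the size of the model, gives an exponential saving over exhaustive search for circuit satisfiability. Under randomized SETH, the exponent of $T$ obtained in [14] is therefore optimal among such algorithms, whether exact or approximate. A second contribution shows that the threshold is sharp: at or below it, the dependence on $T$ can be removed.

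The reduction must solve a problem with $n$ unknown bits within a horizon of about $2^n$, so it cannot afford an exponential slowdown. A mean-field block of loci, like the cliques in [13], can store a bit. But a block large enough to store it precisely takes exponentially long to flip. We use instead a long chain of blocks of logarithmic size, which is precise because it is long and fast because it is thin.

Section 2 introduces the model and the computational problem, and Section 3 constructs the chains. The lower bound is stated in Section 4 and the matching algorithm in Section 5. All proofs are collected in Section 6.

## 2. Background

This section fixes the model and specifies the task to which the lower bound applies.

### 2.1. Coupled Wright–Fisher diffusions

Fix a rational number $\theta>0$. The allele frequencies $X_t\in[0,1]^L$ solve

$$
dX^i_t=\Big[\frac\theta2(1-2X^i_t)+X^i_t(1-X^i_t)\Big(s_i+\sum_l h_{il}X^l_t\Big)\Big]dt+\sqrt{X^i_t(1-X^i_t)}\,dB^i_t, \tag{1}
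$$

where $H=(h_{il})$ is symmetric with zero diagonal. This is the model of [14] with two alleles at each locus and all mutation parameters equal to $\theta$. We write $P_t$ for its semigroup.

The *width* of a symmetric matrix is $\lambda_{\max}-\lambda_{\min}$. For $\gamma>0$ and $S\ge1$, let $\mathcal M(\gamma,S)$ be the set of parameters $(s,H)$, with any number of loci, such that

$$
\operatorname{width}(H)\le\gamma,\qquad \max_i\Big(|s_i|+\sum_l|h_{il}|\Big)\le S .
$$

Implied constants, including those in exponents, may depend on $\theta,\gamma,S$ and on a fixed accuracy $\varepsilon$.

Put $V(x)=s\cdot x+\frac12x^THx$. By [14, Section 4], the law of (1) on $[0,t]$ has density

$$
\exp\Big\{V(X_t)-V(X_0)-\int_0^t\phi(X_r)\,dr\Big\} \tag{2}
$$

with respect to independent neutral diffusions, where $\phi=\frac12\sum_i[x_i(1-x_i)(\partial_iV)^2+\theta(1-2x_i)\partial_iV]$.

It is convenient to use $Y=2X-1$. Let $\rho$ be the probability measure on $[-1,1]$ with density proportional to $(1-y^2)^{\theta-1}$. The process $Y$ is reversible with respect to

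$$
\pi(dy)\propto\exp\{b\cdot y+\tfrac12y^TJy\}\,\rho^{\otimes L}(dy),\qquad J=\tfrac12H,\quad b=s+J\mathbf 1 . \tag{3}
$$

For any multiple $w$ of $\pi$, its Dirichlet form in $L^2(w)$ is

$$
\mathcal E_w(f)=\frac12\int\sum_i(1-y_i^2)(\partial_if)^2\,dw .
$$

Smooth functions are dense in the domain, so functional inequalities need only be checked for them.

### 2.2. Overview of the computational setting

An input consists of rational $s,H,x_0$, a rational time $T\ge1$ and a locus $i$. Its length in bits is denoted by $\ell$. An *$\varepsilon$-predictor* is a randomized algorithm that returns a bit whose mean is within $\varepsilon$ of $\mathrm E_{x_0}X^i_T$. Running times of predictors refer to ordinary finite-precision computation.

Any simulator of (1) yields a predictor: compute $X^i_T$ to a fixed number of digits and draw an allele with that frequency. A lower bound for predictors therefore covers exact and approximate simulation alike.

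Randomized SETH, see [19], states that there is no $\delta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas in $n$ variables can be decided with bounded error in time $O(2^{(1-\delta)n})$.

The benchmark is the following consequence of the ancestral selection graph [23, 12].

**Proposition 2.1.** *For $(s,H)\in\mathcal M(\gamma,S)$ and all $t\ge0$,*

$$
|\mathrm E_xX^i_t-\mathrm E_{x'}X^i_t|\le5LS\max_l|x_l-x'_l| . \tag{4}
$$

*For each fixed $\varepsilon>0$ there is an $\varepsilon$-predictor for $\mathcal M(\gamma,S)$ with expected running time $\ell^{O(1)}T$.*

## 3. Construction of the switches

This section describes the groups of loci, called *switches*, that will represent Boolean variables.

### 3.1. One-locus estimates

Let $\rho_{a,c}$ be the probability measure proportional to $e^{ay-cy^2/2}\rho(dy)$, and let $\Lambda(a)=\log\int e^{ay}\rho(dy)$.

**Lemma 3.1.** *Let $a\in\mathbb R$ and $c\ge0$.*

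1. *The variance of $\rho_{a,c}$ is at most $1/(2\theta+1)$.*
2. *On $(0,\infty)$, the function $\Lambda'(a)/a$ decreases strictly from $1/(2\theta+1)$ to $0$.*
3. *For smooth $f$, $\operatorname{Var}_{\rho_{a,c}}(f)\le\theta^{-1}e^{c/2}\int(1-y^2)f'^2\,d\rho_{a,c}$.*

### 3.2. Chains of mean-field blocks

A switch consists of $K$ blocks of $O(\log K)$ loci, arranged along a line. Each block has two phases, and a weak coupling makes all blocks agree with high probability. The switch flips by moving a phase boundary from one end to the other.

**Proposition 3.2.** *Let $\gamma>4\theta+2$. There are constants $\gamma'<\gamma/2$, $\xi\in(0,1)$ and $C_1\in\mathbb N$ with the following property. For every large integer $R$ one can compute, in time $R^{O(1)}$, an integer $N\ge R^{10}$, a rational $\mu\in[\xi/2,1]$, and a rational symmetric $N\times N$ matrix $J_0$ with zero diagonal, whose width and absolute row sums are at most $\gamma'$. Define the probability measure $\omega$, the function $u$ and the set $B$ by*

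$$
\omega(dy)\propto e^{\frac12y^TJ_0y}\rho^{\otimes N}(dy),\qquad u(y)=\frac1{\mu N}\sum_iy_i,\qquad B=\big\{\big||u|-1\big|>R^{-2}\big\}.
$$

*Then the following hold.*

1. *$\int_Be^{R(|u|-1)_+}\,d\omega\le R^{-2}$.*
2. *For $|\tau|\le R$, the probability measure $\omega^\tau\propto e^{\tau u}\omega$ satisfies $\omega^\tau(B)\le3R^{-2}$ and $\operatorname{Var}_{\omega^\tau}(f)\le R^{C_1}\mathcal E_{\omega^\tau}(f)$.*
3. *Let $\omega_\pm$ be $\omega$ conditioned on $|u\mp1|\le R^{-2}$. For either sign, one can sample in time $R^{O(1)}$ a rational vector that can be coupled with a sample of $\omega_\pm$ so that, with probability at least $1-2R^{-2}$, all coordinates differ by at most $N^{-2}$.*

Thus $u$ is close to $\pm1$, and the switch relaxes in polynomial time, even under forces of size $R$.

## 4. Lower bound for simulating coupled Wright–Fisher diffusions

We now couple switches so that the diffusion explores a prescribed graph. A *penalty* is a multilinear polynomial $\Psi$ of degree at most two, with coefficients in $\frac14\mathbb Z$, that takes nonnegative integer values on $\{-1,1\}^d$. Let $\|\Psi\|$ be the sum of the absolute values of its coefficients.

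Given a zero $\sigma^0$ of $\Psi$, let $\mathcal C$ be the set of zeros that can be reached from it by flipping one coordinate at a time without leaving the zero set. We regard $\mathcal C$ as a graph and call it *accepting* if it contains a point with $\sigma_1=1$. Suppose we are given integers $\Gamma,D\le2^d$ such that $\mathcal C$ has at most $\Gamma$ vertices and diameter at most $D$.

For an integer $q\ge d+\|\Psi\|$, put

$$
R=q^5,\qquad F(u)=q^3\Psi(u)-\frac q2(1+u_1),\qquad T_0=q^2R^{C_1}\Gamma D^2 .
$$

Take $d$ copies of the switch in Proposition 3.2, with values $u_1,\dots,u_d$, and define

$$
w=2^d\,e^{-F(u_1,\dots,u_d)}\,\omega^{\otimes d}. \tag{5}
$$

Since $F$ is multilinear and quadratic, $w$ is a multiple of a measure of the form (3). It therefore determines a coupled Wright–Fisher diffusion on $L=dN$ loci.

> **Algorithm 1.** Reduction from a penalty to a prediction problem
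>
> 1. Compute the parameters $(s,H)$ determined by (5).
> 2. Initialize the switches independently by Proposition 3.2(3), giving switch $a$ the sign $\sigma^0_a$. Let $x_0$ be the resulting frequencies.
> 3. Draw a time uniformly from $[1,T_0+1]$ and round it down to a multiple $T$ of $1/q$.
> 4. Draw a locus $i$ uniformly from the first switch, and return $(s,H,x_0,T,i)$.

**Proposition 4.1.** *Let $\gamma>4\theta+2$ and let $q$ exceed a constant depending on $\theta$ and $\gamma$. Algorithm 1 runs in expected time $q^{O(1)}$ and returns parameters in $\mathcal M(\gamma,2\gamma)$. Averaged over its random choices, $\mathrm E_{x_0}X^i_T$ is at least $\frac12+\frac\xi5$ if $\mathcal C$ is accepting, and at most $\frac12-\frac\xi5$ otherwise.*

The horizon $T_0$ is linear in the size bound $\Gamma$. This gives the exact exponent in our main result.

**Theorem 4.2.** *Let $\theta>0$ be rational and $\gamma>4\theta+2$. There is $\varepsilon_0>0$ such that the following hold for the model (1).*

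1. *Suppose $\mathcal M(\gamma,2\gamma)$ has an $\varepsilon_0$-predictor with expected running time $\ell^{O(1)}T^{1-\delta}$, where $0<\delta\le1$. Then satisfiability of Boolean circuits with $n$ inputs and $M$ binary gates can be decided with bounded error in time $2^{(1-\delta)n}(n+M)^{O(1)}$. In particular, randomized SETH is false.*
2. *If it has an $\varepsilon_0$-predictor with expected running time $\ell^{O(1)}$, then $\mathrm{BPP}=\mathrm{PSPACE}$.*

Exponentially long horizons are not essential in part 1. Adding independent neutral loci until $L\ge T^{1/k}$ preserves the class, and makes the input length at most $\ell^{O(1)}T^{3/k}$. Hence, for each $a\ge1$ and $k>3a/\delta$, randomized SETH already excludes running time $O(\ell^aT^{1-\delta})$ on inputs with $T\le L^k$.

The theorem is a worst-case statement, and its instances have many weak interactions at each locus. We make no claim about networks of bounded degree.

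## 5. Exact simulation at and below the threshold

To show that the constant $4\theta+2$ cannot be lowered, we give algorithms for the remaining widths.

For exact sampling we count *operations*. An operation is an evaluation of an elementary function, a comparison of real numbers, a uniform draw, or a call to one of three neutral one-locus routines of [20, 14]. These routines draw a transition, draw a point of a bridge, and compare a number with the transition density. We do not bound the number of bit operations inside these calls.

**Theorem 5.1.** *Fix a rational $\theta>0$ and $S\ge1$, and consider the model (1) with parameters in $\mathcal M(4\theta+2,S)$.*

1. *For every fixed $\varepsilon>0$ there is an $\varepsilon$-predictor with expected running time $\ell^{O(1)}$.*
2. *The vector $X_T$ can be sampled exactly with $L^{O(1)}$ expected operations, uniformly in $T$ and $x_0$.*

Part 1 uses the same model of computation as Proposition 2.1 and Theorem 4.2. Under randomized SETH, the optimal exponent of $T$ for accurate prediction in $\mathcal M(\gamma,2\gamma)$ thus jumps from $0$ to $1$ as $\gamma$ passes $4\theta+2$.

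The exact algorithm corrects a fast approximate sampler by a slow step that is rarely needed, as Göbel, Liu, Manurangsi and Pappik [15] do on finite state spaces. The slow step uses a Bernoulli factory for a residual kernel, as in [24].

Let $P=P_{t_*}$, where $t_*=O(L^2)$ is chosen in the proof so that $2P(x,\cdot)-P(x',\cdot)$ is a probability measure for all $x,x'$. Put $\tilde P(x,\cdot)=2P(x,\cdot)-P(x_0,\cdot)$, and let $k$ be a sufficiently large multiple of $L$.

> **Algorithm 2.** Exact simulation of $X_T$ started from $x_0$
>
> 1. If $T\le(k+1)t_*$, simulate $X_T$ by short steps and return it. Otherwise choose one of the following branches.
> 2. With probability $1-2^{1-k}$, return a sample of $P^{k+1}(x_0,\cdot)$.
> 3. With probability $2^{-k}$, draw $x\sim P^k(x_0,\cdot)$ and $x'\sim\tilde P^k(x_0,\cdot)$, and return a sample of $2P(x,\cdot)-P(x',\cdot)$.
> 4. With probability $2^{-k}$, draw $x=X_{T-(k+1)t_*}$ recursively, and return a sample of $\tilde P^kP(x,\cdot)$.

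## 6. Proofs

### Proof of Proposition 2.1

Start with one lineage at locus $i$ and run the following process for time $t$.

- Each pair of lineages at the same locus merges at rate $1$.
- Each lineage ends at rate $\theta$ and receives a uniform type in $\{0,1\}$.
- A lineage at locus $j$ splits at rate $|s_j|$ into two lineages at $j$. Its type is the maximum of their types if $s_j>0$, and the minimum otherwise.
- A lineage at $j$ splits at rate $|h_{jl}|$ into two lineages at $j$ and one at $l$. If the third has type $1$, the preceding rule is used with the sign of $h_{jl}$. Otherwise the type of the first is copied.

Give the surviving lineages independent Bernoulli types, with mean $x_l$ at locus $l$, and resolve the type of the original lineage. Its mean is $\mathrm E_xX^i_t$.

To check this duality, represent a Boolean function of the lineages by its multilinear extension, evaluated at the frequencies of their loci. The diffusion part of the generator of (1) acts on this polynomial by merging pairs. The other three moves change the mean type of a lineage at $j$ by $\frac12-x_j$, $\pm x_j(1-x_j)$ and $\pm x_lx_j(1-x_j)$, which reproduces the drift. The number $n_t$ of lineages is dominated by a linear birth process, so the moments needed to integrate the generator identity are finite.

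By the Cauchy–Schwarz and Jensen inequalities,

$$
\frac d{dt}\mathrm En_t\le\Big(2S+\frac12\Big)\mathrm En_t-\frac{(\mathrm En_t)^2}{2L}.
$$

Hence $\mathrm En_t\le L(4S+1)\le5LS$. Coupling the Bernoulli types for $x$ and $x'$ gives (4).

The expected number of splits before time $T$ is at most $5LS^2T$. Each adds at most two lineages and every other event removes one, so the expected number of events is $O(LT)$. The jump chain has rational probabilities. Computing the holding times to $O(\log(LT/\varepsilon))$ bits changes the outcome with probability at most $\varepsilon$. This gives the predictor. ∎

### Proof of Lemma 3.1

By symmetry take $a\ge0$, and write $\mathrm E$ for expectation under $\rho_{a,c}$. Integration by parts gives

$$
\mathrm E\big[(1-y^2)f'-2\theta yf+(1-y^2)(a-cy)f\big]=0. \tag{6}
$$

The function $\mathrm E[y\mid|y|]=|y|\tanh(a|y|)$ is nondecreasing in $|y|$. Therefore $\operatorname{Cov}(y,y^2)\ge0$, strictly if $a>0$.

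Let $m_0=\mathrm Ey\ge0$ and $m_1=\mathrm E[y(1-y^2)]/\mathrm E[1-y^2]$. The covariance inequality says that $m_1\le m_0$. For $f=y-m_1$, the last term of (6) equals $-c\,\mathrm E[(1-y^2)(y-m_1)^2]\le0$. Thus

$$
(2\theta+1)\mathrm Ey^2\le1+2\theta m_0m_1\le1+2\theta m_0^2,
$$

which proves part 1. Equality holds when $a=c=0$.

For $c=0$ and $f=1$, (6) reads $\Lambda'(a)/a=\mathrm E[1-y^2]/(2\theta)$. Since $\frac d{da}\mathrm Ey^2=\operatorname{Cov}(y,y^2)>0$ and $\Lambda'\le1$, part 2 follows.

For part 3, first let $c=0$ and let $p$ be the density of $\rho_{a,0}$. Applying Cauchy–Schwarz to $f(y)-f(y')$, for two independent samples, gives the classical bound (see [22])

$$
\operatorname{Var}(f)\le\int_{-1}^1f'(y)^2G(y)\,dy,\qquad G(y)=\int_{-1}^y(m_0-r)p(r)\,dr .
$$

The function $(1-y^2)p(y)/\theta-G(y)$ vanishes at $\pm1$, and its derivative is

$$
p(y)\big[a(1-y^2)/\theta-y-m_0\big].
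$$

The bracket has degree at most two, is positive at $-1$ and is negative at $1$. It changes sign exactly once in between, so $G\le(1-y^2)p/\theta$. This proves part 3 for $c=0$.

Finally, variance is an infimum over constants of mean squared deviations. Multiplying the measure by a weight with values in $[e^{-c/2},1]$ therefore increases the constant by at most $e^{c/2}$. ∎

### Proof of Proposition 3.2

*One block.* Fix a rational $g$ and a number $\gamma'$ with $2\theta+1<g<\gamma'<\gamma/2$. A block has $m$ loci, with coupling $g/m$ between any two of them. Its matrix has width $g$. If $\bar y$ is the block average, the law of an isolated block is proportional to

$$
\exp\Big\{\frac{mg}2\bar y^2-\frac g{2m}\sum_iy_i^2\Big\}\rho^{\otimes m}(dy).
$$

The second term in the exponent is bounded. By the theorems of Cramér and Varadhan, $\bar y$ concentrates exponentially on the minimizers of $\Lambda^*(y)-gy^2/2$, where $\Lambda^*$ is the Legendre transform of $\Lambda$.

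The minimizers solve $y=\Lambda'(gy)$. By Lemma 3.1(2) the solutions are $0$ and $\pm y_*$, for some $y_*\in(0,1)$. The origin is not a minimizer, because $(\Lambda^*)''(0)=2\theta+1<g$. Choose a rational $\xi\in(0,1)$ such that $y_*$ is interior to $I=[0.9\xi,1.1\xi]$. The law $\lambda_m$ of $|\bar y|$ then satisfies $\lambda_m(I^c)\le e^{-c_0m}$ for some $c_0>0$ and all large $m$.

*The chain.* Let $K=R^{10}$ and choose an integer $\kappa$ with

$$
\log K\le\kappa\xi^2\le\log K+2 .
$$

Let $m=C_0\kappa$ and $N=Km$, where the constant integer $C_0$ satisfies $C_0\ge4/c_0$ and $g+4/C_0\le\gamma'$. Then $\lambda_m(I^c)\le e^{-2\kappa}K^{-2}$.

Arrange $K$ blocks in a line, and give coupling $\kappa/m^2$ to every pair of loci in consecutive blocks. These new entries have row sums at most $2/C_0$. The resulting matrix $J_0$ therefore has width and row sums at most $\gamma'$.

The new entries contribute $\kappa\sum_k\bar y_k\bar y_{k+1}$ to the exponent. Summing over signs, the moduli $r_k=|\bar y_k|$ have joint law proportional to

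$$
\prod_k\lambda_m(dr_k)\prod_{k<K}\cosh(\kappa r_kr_{k+1}).
$$

They form a Markov chain with kernels $Q_k(r,dr')\propto\cosh(\kappa rr')\psi_k(r')\lambda_m(dr')$. Here $\psi_k$ is obtained by integrating out the later blocks, and $\sup\psi_k\le e^\kappa\inf\psi_k$. Hence every $Q_k(r,\cdot)$, and also the initial law, is at most $e^{2\kappa}\lambda_m$ and gives $I^c$ mass at most $K^{-2}$.

Given the moduli, blocks $k$ and $k+1$ have opposite signs with probability $(1+e^{2\kappa r_kr_{k+1}})^{-1}$. Consequently,

$$
\omega(\text{the signs are not all equal})\le K^{-1}+Ke^{-1.62\kappa\xi^2}\le2K^{-1/2}. \tag{7}
$$

*Concentration.* For $r,r'\in I$, the ratio $\cosh(\kappa rr')/\cosh(\kappa\xi r')$ is within a factor $2$ of

$$
e^{\kappa(r-\xi)\xi}\,e^{\kappa(r-\xi)(r'-\xi)}.
$$

As $r'$ ranges over $I$, this ratio varies by a factor of at most $4e^{0.02\kappa\xi^2}\le5K^{0.02}$. Thus $Q_k(r,\cdot\mid I)\ge Q_k(\xi,\cdot\mid I)/(5K^{0.02})$ for $r\in I$. Each step lands in $I$ with probability at least $1/2$, so for every $r\in[0,1]$,

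$$
Q_kQ_{k+1}(r,\cdot)\ge p\,Q_{k+1}(\xi,\cdot\mid I),\qquad p=K^{-0.02}/20 .
$$

The Doob martingale of $\sum_kr_k$ therefore has increments bounded by $\sum_{j\ge0}(1-p)^{\lfloor j/2\rfloor}=2/p$. For $A=K^{-1}\sum_kr_k$, Azuma's inequality gives

$$
\omega\big(|A-\mathrm EA|\ge K^{-1/4}\big)\le2\exp\{-K^{0.46}/3200\}. \tag{8}
$$

Also, $\mathrm EA\ge0.9\xi(1-K^{-2})$.

*Computation.* Divide $[-1,1]$ into cells of length $N^{-2}$ and round each coordinate to the midpoint of its cell. This changes $y^TJ_0y$ by $O(1/N)$. The rounded vector is thus within total variation $O(1/N)$ of the discrete law with weights

$$
e^{\frac12\hat y^TJ_0\hat y}\prod_i\rho(\text{cell of }\hat y_i).
$$

Read the loci in order. The factor contributed by a new locus depends on the earlier ones only through the sum of the preceding block and the partial sum of the current block. These sums, and the running total, take $N^{O(1)}$ values. Each factor can be computed to relative accuracy $N^{-2}$ in polynomial time. Dynamic programming therefore samples this law, and computes the law of $\sum_i\hat y_i$, in time $N^{O(1)}$ with error $O(1/N)$.

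Let $\mu$ be a median of the computed law of $|\sum_i\hat y_i|/N$. By (7) and (8), $|\mu-\mathrm EA|\le2K^{-1/4}$. In particular $\mu\in[\xi/2,1]$ for large $R$.

*Parts 1 and 3.* We always have $|u|\le A/\mu\le2/\xi$, and $|u|=A/\mu$ when all signs agree. Outside the event in (8), $|A/\mu-1|\le6K^{-1/4}/\xi\le R^{-2}$. Hence, for large $R$,

$$
\int_Be^{R(|u|-1)_+}d\omega\le2e^{1/R}R^{-5}+2e^{2R/\xi}e^{-R^{4.6}/3200}\le R^{-2}.
$$

This is part 1. For part 3, sample $\hat y$ and multiply it by $\pm1$ so that its sum has the required sign. The claim follows from the symmetry of $\omega$ and from $\omega(B)\le R^{-2}$.

*Part 2.* Part 1 gives $\int_Be^{\tau u}d\omega\le e^{|\tau|}R^{-2}$. Together with symmetry, it also gives $\int e^{\tau u}d\omega\ge e^{|\tau|}/3$. Thus $\omega^\tau(B)\le3R^{-2}$.

For the variance we adapt the cut-width argument of [6]. Order the loci block by block. For every $i$,

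$$
\sum_{j<i\le l}|(J_0)_{jl}|\le\chi:=gm+2\kappa=O(\log R).
$$

Let $y,y'$ be independent with law $\omega^\tau$, and put $y^{(i)}=(y'_1,\dots,y'_i,y_{i+1},\dots,y_N)$. Then

$$
\operatorname{Var}_{\omega^\tau}(f)\le\frac N2\sum_i\mathrm E\big(f(y^{(i)})-f(y^{(i-1)})\big)^2 .
$$

Exchanging the first $i-1$ coordinates of $y$ and $y'$ changes their joint density by a factor of at most $e^{4\chi}$. The $i$th expectation is therefore at most $e^{4\chi}$ times the mean squared change in $f(y)$ when $y_i$ alone is replaced by $y'_i$.

The conditional laws of coordinate $i$ given the others have the form $\rho_{a,0}$, with $a$ in an interval of length $\gamma$. The law of $y'_i$ is a mixture of these, so it is at most $e^{2\gamma}$ times any one of them. By Lemma 3.1(3), the mean squared change is at most $2e^{2\gamma}\theta^{-1}\mathrm E[(1-y_i^2)(\partial_if)^2]$. Summing over $i$,

$$
\operatorname{Var}_{\omega^\tau}(f)\le2N\theta^{-1}e^{4\chi+2\gamma}\,\mathcal E_{\omega^\tau}(f)\le R^{C_1}\mathcal E_{\omega^\tau}(f)
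$$

for a suitable constant $C_1$. ∎

### Proof of Proposition 4.1

Throughout, $o(1)$ refers to $q\to\infty$ and is uniform in the penalty.

*The parameters.* A term $\alpha u_au_{a'}$ of $F$ gives coupling $-\alpha/(\mu N)^2$ to each pair of loci in switches $a$ and $a'$. A term $\alpha u_a$ contributes $-\alpha/(\mu N)$ to $b_i$ for each locus of switch $a$. Since $N\ge q^{50}$, the added absolute row sums and all the $|b_i|$ are $o(1)$. So $J$ has width and absolute row sums at most $\gamma/2$, and $|b_i|\le1$. By (3) and $\gamma>2$, the parameters lie in $\mathcal M(\gamma,2\gamma)$.

*The measure $w$.* On the range $|u_a|\le2/\xi$ we have $|\partial_aF|\le2q^4/\xi+q\le R$. As $F$ is affine in each variable, the conditional law of one switch given all the others is $\omega^\tau$ for some $|\tau|\le R$.

For $\sigma\in\{-1,1\}^d$, put

$$
\Omega_\sigma=\{|u_a-\sigma_a|\le R^{-2}\text{ for all }a\},\qquad\omega_\sigma=\bigotimes_a\omega_{\sigma_a}.
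$$

On $\Omega_\sigma$ we have $|F(u)-F(\sigma)|\le d/R$ and $w=(1-\omega(B))^de^{-F(u)}\omega_\sigma$. Hence

$$
\tfrac12e^{-F(\sigma)}\omega_\sigma\le w|_{\Omega_\sigma}\le2e^{-F(\sigma)}\omega_\sigma . \tag{9}
$$

In particular, $\omega_\sigma\le2w$ for all $\sigma\in\mathcal C$.

Let $\bar u$ be $u$ clipped to $[-1,1]^d$, and let $\Sigma$ be a vector of independent signs with means $\bar u$. By multilinearity, $\Psi(\bar u)=\mathrm E\Psi(\Sigma)\ge0$. Moreover,

$$
F(u)\ge q^3\Psi(\bar u)-q-R\sum_a(|u_a|-1)_+,
$$

and $\int e^{R(|u|-1)_+}d\omega\le2$ by Proposition 3.2(1). It follows that

$$
w\big(\Psi(\bar u)\ge z\big)\le4^de^{q-q^3z}\le e^{3q-q^3z},\qquad z\ge0 . \tag{10}
$$

Taking $z=0$ shows that $w$ has total mass at most $e^{3q}$.

*Entropy.* We first start the diffusion exactly from $\omega_{\sigma^0}$. Let $\nu_t$ be its law at time $t$ and $h_t=d\nu_t/dw=P_th_0$. Since $h_0\le2$, we have $\int h_0\log h_0\,dw\le\log2$. Jensen's inequality gives $\int h_t\log h_t\,dw\ge-3q$. The entropy decreases at rate $4\mathcal E_w(\sqrt{h_t})$, so

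$$
\int_0^\infty\mathcal E_w(\sqrt{h_t})\,dt\le q .
$$

To justify the differentiation, add a positive constant to $h_0$ and let it tend to zero. This use of entropy without global mixing follows the idea of locally stationary distributions in [25].

Write $f=\sqrt{h_t}$, so that $\int f^2dw=1$. Let $f_a$ be the conditional expectation of $f$ under $w$ given all switches except $a$, and put $\delta_t=\sum_a\int(f-f_a)^2dw$. Proposition 3.2(2), applied conditionally, yields

$$
\int_0^\infty\delta_t\,dt\le qR^{C_1}. \tag{11}
$$

*Step 1: every switch holds a bit.* Use $f^2\le2(f-f_a)^2+2f_a^2$ on the event that switch $a$ lies in $B$. Since $\omega^\tau(B)\le3R^{-2}$, summing over $a$ gives

$$
1-\nu_t\Big(\bigcup_\sigma\Omega_\sigma\Big)\le2\delta_t+6dR^{-2}. \tag{12}
$$

*Step 2: the bits form a point of $\mathcal C$.* Define Lipschitz functions of $y$ by

$$
\zeta=\Pr(\Sigma\in\mathcal C),\qquad \eta=\min\{1,(3\zeta-1)_+\}.
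$$

On $\Omega_\sigma$ we have $\Pr(\Sigma\ne\sigma)<1/3$, so $\eta=\mathbf 1_{\mathcal C}(\sigma)$ there. Each partial derivative of $\eta$ is bounded by $3/(2\mu N)$, so $|\nabla\eta|\le1$. The gradient vanishes unless $\zeta\in[\frac13,\frac23]$.

Suppose $\zeta\in[\frac13,\frac23]$, and let $\Sigma^{(a)}$ be $\Sigma$ with coordinate $a$ resampled. A point outside $\mathcal C$ with a neighbour in $\mathcal C$ has penalty at least $1$. The Efron–Stein inequality therefore gives

$$
\frac29\le\operatorname{Var}\mathbf 1_{\mathcal C}(\Sigma)\le\sum_a\Pr\big(\Sigma\notin\mathcal C,\ \Sigma^{(a)}\in\mathcal C\big)\le d\,\Psi(\bar u).
$$

By (10), $\mathcal E_w(\eta)\le e^{3q-2q^2/9}$.

The spectral theorem gives $\|\eta-P_t\eta\|_{L^2(w)}^2\le t\,\mathcal E_w(\eta)$. Also $\int\eta\,d\nu_0=1$ and $\int h_0^2\,dw\le2$. Hence

$$
\nu_t\Big(\bigcup_{\sigma\notin\mathcal C}\Omega_\sigma\Big)\le\int(\eta-P_t\eta)h_0\,dw\le\big(2te^{3q-2q^2/9}\big)^{1/2}. \tag{13}
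$$

This is $o(1)$ for $t\le T_0+1$, because $\log T_0=O(q)$.

*Step 3: an accepting point is found if there is one.* For $\sigma\in\mathcal C$, let $n(\sigma)=\|f\|_{L^2(\omega_\sigma)}$. If $\sigma,\sigma'\in\mathcal C$ differ only in coordinate $a$, then $f_a$ has the same norm under $\omega_\sigma$ and $\omega_{\sigma'}$. Both measures are at most $2w$, so

$$
|n(\sigma)-n(\sigma')|\le2\sqrt{2\delta_t}.
$$

Suppose $\sigma^*\in\mathcal C$ has $\sigma^*_1=1$. Then $F(\sigma^*)=-q$, and (9) gives $n(\sigma^*)^2\le2e^{-q}$. Any $\sigma\in\mathcal C$ with $\sigma_1=-1$ has $F(\sigma)=0$ and is at most $D$ steps from $\sigma^*$. Therefore $\nu_t(\Omega_\sigma)\le2n(\sigma)^2\le8e^{-q}+32D^2\delta_t$, and

$$
\nu_t\Big(\bigcup_{\sigma\in\mathcal C,\ \sigma_1=-1}\Omega_\sigma\Big)\le8\,(2/e)^q+32\,\Gamma D^2\delta_t . \tag{14}
$$

*Conclusion.* Let $t$ be uniform on $[1,T_0+1]$. By (11), the mean of $\delta_t$ is at most $1/(q\Gamma D^2)$. By (12)–(14), with probability $1-o(1)$ the value $u_1$ at time $t$ is within $R^{-2}$ of $1$ if $\mathcal C$ is accepting, and within $R^{-2}$ of $-1$ otherwise. The mean frequency in the first switch is $(1+\mu u_1)/2$, so its expectation is $\frac12\pm\frac\mu2+o(1)$.

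It remains to account for rounding. The drift in (1) is bounded, so rounding the time changes the expectation by $O(1/q)$. By (4) and Proposition 3.2(3), using the rational initial state changes it by at most $10\gamma LN^{-2}+2dR^{-2}=o(1)$. Since $\mu/2\ge\xi/4$, the proposition follows. ∎

### Proof of Theorem 4.2

Take $\varepsilon_0=\xi/10$. Running Algorithm 1 and then the predictor gives a bit biased by at least $\xi/10$ towards the correct answer. A constant number of independent runs decides whether $\mathcal C$ is accepting. Markov's inequality turns the expected running time into a worst-case bound with bounded error.

It remains to choose the penalties. We write them in $\{0,1\}$-valued variables, with $z$ as the first coordinate. Reducing squares and substituting $(1+\sigma_a)/2$ for each variable puts them in the form of Section 4.

*Part 1.* We encode a reversible, gate-by-gate evaluation of the circuit, in the spirit of Bennett's Brownian computers [5]. Number the gates in topological order, with output gate $M$, and let gate $j$ read the wires $e_j$ and $e'_j$.

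The variables are $z$, the inputs $x_1,\dots,x_n$, and four variables $p_{j,ab}$ for each gate, where $a,b\in\{0,1\}$. Setting $p_{j,ab}=1$ records that gate $j$ has read the values $a,b$. Put $A_j=\sum_{a,b}p_{j,ab}$. For an input wire $e$, let $v_{e,1}=x_e$ and $v_{e,0}=1-x_e$. For a gate $e$, let $v_{e,c}$ be the sum of the $p_{e,ab}$ over the pairs on which that gate outputs $c$. Define

$$
\Psi=3\sum_jA_j(A_j-1)+\sum_{j<M}A_{j+1}(1-A_j)+z(1-v_{M,1})+\sum_{j,a,b}p_{j,ab}\big(v_{e_j,1-a}+v_{e'_j,1-b}\big).
$$

The first sum, with its coefficient, is at least $6\sum_j(A_j-1)_+$. The next two terms together are at least $-4\sum_j(A_j-1)_+$, and the last is nonnegative. Hence $\Psi\ge0$. At a zero all $A_j\le1$, so every term is nonnegative and must vanish.

By induction over the gates, the zeros are exactly the following states. The input is arbitrary. For some $k\in\{0,\dots,M\}$, the first $k$ gates record their true input values and the others record nothing. Finally, $z=1$ is allowed only if $k=M$ and the circuit outputs $1$.

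There are at most $\Gamma=(M+2)2^n$ zeros. Any two are joined by a path of length at most $D=n+2M+2$: erase $z$ and the records in reverse order, change the input, and write the new records and $z$. Starting from the state with all variables $0$, the graph $\mathcal C$ is thus accepting exactly when the circuit is satisfiable.

We can take $q=O(n+M)$. Then $\ell=(n+M)^{O(1)}$ and $T\le2^n(n+M)^{O(1)}$, which gives the stated running time. A $k$-CNF formula is a circuit of size $O_k(n^k)$, so randomized SETH fails.

*Part 2.* The following problem is PSPACE-complete [17]: given a 3-CNF formula and two satisfying assignments $x^0,x^1$, decide whether they are joined by single-variable flips through satisfying assignments. We may assume that the variables within each clause are distinct.

Let $c_j(x)$ count the true literals of clause $j$, and add one variable $p_j$ for each clause. With $\operatorname{dist}$ denoting Hamming distance, put

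$$
\Psi=\sum_j(c_j-p_j-1)(c_j-p_j-2)+z\operatorname{dist}(x,x^1).
$$

The $j$th summand is nonnegative, and vanishes exactly when $(c_j,p_j)$ is $(1,0)$, $(2,0)$, $(2,1)$ or $(3,1)$. Thus zeros of $\Psi$ project to satisfying assignments.

Conversely, a flip between satisfying assignments changes each $c_j$ by at most one. It lifts to a path of zeros after first adjusting $p_j$ in the clauses with $c_j=2$. Start from a zero above $x^0$ with $z=0$. Then $\mathcal C$ is accepting exactly when $x^0$ and $x^1$ are connected. With $\Gamma=D=2^d$, the horizon has polynomially many bits, and part 2 follows. ∎

### Proof of Theorem 5.1

*Spectral gap.* We use the Gaussian decomposition of Bauerschmidt and Bodineau [3]; see also [4]. Let $c=-\lambda_{\min}(J)\in[0,2\theta+1]$ and $W=(J+cI)^{1/2}$, so that $\|W\|^2\le2\theta+1$. Let $Y\sim\pi$, and let $Z$ be $WY$ plus an independent standard Gaussian vector. Given $Z=z$, the coordinates of $Y$ are independent with laws $\rho_{b_i+(Wz)_i,\,c}$. Lemma 3.1(1) gives

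$$
W\operatorname{Cov}(Y\mid Z=z)\,W\preceq I . \tag{15}
$$

The Hessian of the negative log-density of $Z$ is $I$ minus the left side of (15). Hence $Z$ is log-concave.

Every log-concave vector satisfies $\operatorname{Var}\psi(Z)\le C\,\mathrm E|Z-\mathrm EZ|^2\,\mathrm E|\nabla\psi(Z)|^2$, with a universal constant $C$ [21, 10]. Here $\mathrm E|Z-\mathrm EZ|^2=O(L)$. For $\psi(z)=\mathrm E[f(Y)\mid Z=z]$ we have $\nabla\psi=W\operatorname{Cov}(Y,f\mid z)$, so (15) gives $|\nabla\psi|^2\le\operatorname{Var}(f\mid z)$. By Lemma 3.1(3) and tensorization,

$$
\operatorname{Var}_\pi(f)=\mathrm E\operatorname{Var}(f\mid Z)+\operatorname{Var}\psi(Z)\le O(L)\,\mathrm E\operatorname{Var}(f\mid Z)\le O(L)\,\mathcal E_\pi(f).
$$

*Uniform mixing.* We return to the frequency coordinates. Let $p^0$ be the neutral one-locus transition density at time $1$, relative to the $\mathrm{Beta}(\theta,\theta)$ law. Its mixture expansion [20, 14] has weights $q^\theta_m(1)$ that decay faster than exponentially in $m$. It gives

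$$
0<q^\theta_0(1)\le p^0\le C_\theta\sum_m4^mq^\theta_m(1)<\infty .
$$

Fix a constant upper bound $B_0$ for $p^0$. We have $|\partial_iV|\le S$ and $|\phi|\le\Phi$, with $\Phi=O(L)$. By (2), the density of $P_1(x,\cdot)$ relative to the stationary law lies between $e^{-O(L)}$ and $e^{O(L)}$.

Apply this bound at both ends of $[0,t]$ and the spectral gap in between. The density $k_t$ of $P_t$ relative to the stationary law then satisfies

$$
|k_t(x,y)-1|\le\exp\{C'L-(t-2)/(C'L)\},\qquad t\ge2, \tag{16}
$$

for a constant $C'$. Thus, for fixed accuracy, $T$ can be capped at $O(L^2)$. Part 1 now follows from Proposition 2.1.

*Short steps.* Let $h\le L^{-2}$. We sample $P_h(x,\cdot)$ using a biased endpoint, as in [7]. Draw each $y_i$ independently from the neutral transition law tilted by $e^{S|y_i-x_i|}$. Rejection does this with at most $e^S$ neutral draws on average. Accept $y$ with probability

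$$
\exp\Big\{V(y)-V(x)-S\sum_i|y_i-x_i|\Big\}\;\mathrm E^{x\to y}\exp\Big\{-\int_0^h(\phi+\Phi)\,dr\Big\},
$$

where the expectation is over independent neutral bridges. The second factor is realized by the usual Poisson test, with $2\Phi h$ points on average.

By (2), an accepted point has law $P_h(x,\cdot)$. The acceptance probability is $e^{-h\Phi}/\prod_i\mathrm Ee^{S|y_i-x_i|}$, with expectations under the neutral law. Each factor of the product is $1+O(\sqrt h)$, so this probability is bounded below. Concatenation samples $P_t(x,\cdot)$ in $L^{O(1)}(1+t)$ expected operations.

*Subtraction.* Let $p_t$ be the density of $P_t$ relative to the product Beta law. By (16), there is $t_*=O(L^2)$ such that $p_{t_*}(x',y)\le1.1\,p_{t_*}(x,y)$ for all $x,x'$ and almost all $y$.

We can toss a coin with success probability $B_0^{-L}e^{-SL-\Phi}p_1(x,y)$. To do so, require success in coins of probabilities $p^0(x_i,y_i)/B_0$ and $e^{V(y)-V(x)-SL}$, and in the Poisson test on a neutral bridge of length $1$. Preceding this by a draw from $P_{t_*-1}(x,\cdot)$ gives a coin with probability $B_0^{-L}e^{-SL-\Phi}p_{t_*}(x,y)$, which is at least $e^{-O(L)}$.

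To sample $2P(x,\cdot)-P(x',\cdot)$, propose $y\sim P(x,\cdot)$ and reject it with probability $p'/(2p)$, where $p=p_{t_*}(x,y)$ and $p'=p_{t_*}(x',y)$. Half of the proposals are accepted.

For the rejection decision we use the two-coin method [16]. Pick the coin for $x'$ with probability $1/3$ and the coin for $x$ otherwise, toss it, and repeat until a success occurs. The successful coin is that of $x'$ with probability $\beta=p'/(p'+2p)\le0.36$, and

$$
\frac{p'}{2p}=\frac\beta{1-\beta}=\sum_{j\ge1}2^{-j}(2\beta)^j .
$$

Huber's factory [18] produces a $C\beta$-coin from at most $9.5\,C/\epsilon$ expected $\beta$-coins whenever $C>1$ and $C\beta\le1-\epsilon$. Draw $j$ with probability $2^{-j}$, and reject if $j$ independent $2\beta$-coins all succeed. Altogether, one subtraction costs $e^{O(L)}$ expected operations.

*Algorithm 2.* For a signed measure $\nu$ of total mass zero, $\nu\tilde P=2\nu P$. Hence $(\delta_x-\delta_{x_0})\tilde P^k=2^k(\delta_x-\delta_{x_0})P^k$, and

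$$
P^{k+1}(x,\cdot)=(1-2^{1-k})P^{k+1}(x_0,\cdot)+2^{-k}\big(2P^k-\tilde P^k\big)P(x_0,\cdot)+2^{-k}\tilde P^kP(x,\cdot).
$$

These are the three branches of the algorithm, and only the last depends on $x$. Integrating against the law of $X_{T-(k+1)t_*}$ proves exactness by induction.

Apart from the recursive call, one call has expected cost at most $kL^{O(1)}+2^{1-k}(k+1)e^{O(L)}$. This is $L^{O(1)}$ when $k$ is a large enough multiple of $L$. A recursive call occurs with probability at most $2^{-k}$, so the expected number of calls is at most $2$. This proves part 2. ∎
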